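# KKT CERTIFICATES AND THE LIMITS OF SEMIDEFINITE CONES FOR QUADRATICALLY CONSTRAINED QUADRATIC PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Fang, Jin, Wang, and Xing gave a global optimality condition for quadratically constrained quadratic programming, together with a scheme that exploits it through a computable cone. We ask when one semidefinite representable cone, chosen from the constraints alone, captures every instance satisfying their condition and the linear independence constraint qualification. Such a cone exists for all systems of $m$ constraints in $n$ variables if and only if $m\le1$ or $n\le2$. It exists for all convex systems if and only if $\min\{m,n\}\le4$. For systems consisting of convex constraints and saddle constraints of rank at least five, we prove a dichotomy: either an explicit cone of polynomial size suffices, or every semidefinite representable cone leaves a gap on an open set of objectives satisfying the condition.

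**Key words.** quadratically constrained quadratic programming, global optimality condition, conic relaxation, spectrahedral shadow

**AMS subject classifications.** 90C20, 90C22, 90C26, 14P10

## 1. Introduction

We consider the quadratically constrained quadratic programming problem

$$
\text{(QCQP)}\qquad
\begin{aligned}
\min\quad &F(x)=\tfrac12x^TQx+c^Tx\\
\text{s.t.}\quad &G_i(x)=\tfrac12x^TQ_ix+c_i^Tx-b_i\le0,\quad i=1,\dots,m,
\end{aligned}
$$

with symmetric $n\times n$ matrices $Q,Q_i$ and a nonempty feasible set $\mathcal F$.

A KKT solution is globally optimal if the Hessian of its Lagrangian is positive semidefinite. Lu, Fang, Jin, Wang, and Xing [11] weakened this requirement. Their *extended global optimality condition* asks only that the Lagrangian, minus its value at the KKT solution, belong to the cone $D_{n+1}$ of quadratic functions nonnegative on $\mathcal F$. Their algorithm needs this function to lie in a computable cone $C_{n+1}\subseteq D_{n+1}$, and their paper closes by proposing a search for tighter cones. We study how far this search can go.

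Earlier work concentrates on representing all of $D_{n+1}$. Sturm and Zhang [14] gave semidefinite representations for one quadratic constraint, and for one convex quadratic constraint together with a linear inequality. Zhang, Ouyang, and Yang [15] recently treated a planar quadrant with a bilinear constraint. Burer and Anstreicher [6] showed that a strong relaxation for two ellipsoids is still inexact. Scheiderer [13] found the first convex semialgebraic sets without a semidefinite representation, and Bodirsky, Kummer, and Thom [2] proved that the copositive cone of order five is such a set. Laurent and Vargas [10] exhibited copositive matrices outside every cone of Parrilo's hierarchy.

The algorithm of [11] does not need all of $D_{n+1}$. It needs only the members that vanish, together with their gradient, at a feasible point. This distinction matters. For $\mathcal F=\mathbb R^4_+$, the cone $D_5$ has no semidefinite representation by [2], yet one semidefinite representable subcone contains all these members. Related copositivity conditions for trust region problems were studied by Bomze and Overton [4] and by Bomze, Jeyakumar, and Li [3].

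Call a cone *complete* if it captures the extended condition for every objective, at every point satisfying the linear independence constraint qualification. We show that a complete semidefinite representable cone is guaranteed exactly when $m\le1$ or $n\le2$. For convex constraints it is guaranteed exactly when $\min\{m,n\}\le4$ (Theorem 6.2). For a large class of constraints, Theorem 6.1 decides the question system by system. Our lower bounds apply to semidefinite representable cones of any size that do not depend on the objective.

The convex threshold follows fairly quickly from Diananda's theorem [7] and from [2]. The main work is Theorem 5.4, which shows that two active constraints can already defeat every such cone. This happens, for example, on the set

$$\{x\in\mathbb R^3\mid x_3\ge x_1^2-x_2^2,\ x_2\ge0\}.$$

We use Scheiderer's strategy of converting a semidefinite representation into sums of squares and examining them near a generic point; see also Fawzi [8]. Fractional powers enter as they do in [2]. Our contribution is to magnify the feasible set at a point where two constraints meet. For the nonconvex configurations we treat, the extended condition survives this magnification, whereas every semidefinite representable cone falls back to the classical positive semidefiniteness condition.

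Section 2 fixes the terminology, and section 3 constructs complete cones. Section 4 turns missing certificates into relaxation gaps and treats five convex constraints. Section 5 proves the nonconvex lower bound. Section 6 gives the classification and examples.

## 2. KKT certificates and semidefinite cones

We write $\mathcal M_n$, $\mathcal S_n$, and $\mathcal N_n$ for the symmetric, positive semidefinite, and symmetric entrywise nonnegative matrices of order $n$. The optimal value of a problem is $V(\cdot)$. We identify $U\in\mathcal M_{n+1}$ with the function $\frac12(1,x^T)U(1,x^T)^T$. Additive constants in objectives are immaterial.

Let $L(x,\lambda)=F(x)+\sum_i\lambda_iG_i(x)$, and let $I(z)$ be the set of constraints active at $z\in\mathcal F$. A KKT pair $(x^*,\lambda^*)$ satisfies

$$
L(x,\lambda^*)-F(x^*)=\tfrac12(x-x^*)^TH(x-x^*),\qquad H=Q+\sum_i\lambda_i^*Q_i. \tag{2.1}
$$

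The two conditions of [11] are as follows.

**Condition 1** (linear independence). The vectors $\nabla G_i(x^*)$, $i\in I(x^*)$, are linearly independent.

**Condition 2** (extended global optimality). The function (2.1) belongs to $D_{n+1}$.

A feasible point satisfying Condition 1 is called *regular*. Given $C_{n+1}\subseteq D_{n+1}$, the algorithm of [11] first solves

$$
\text{(COR1)}\qquad \sup\{\nu\mid L(\cdot,\lambda)-\nu\in C_{n+1},\ \lambda\ge0\}.
$$

It then maximizes $\sum_i\lambda_i$ over the optimal solutions and solves $\nabla_xL=0$. This recovers $x^*$ if Condition 1 holds, (2.1) lies in $C_{n+1}$, and $H$ is invertible [11, section 5]. It returns no optimal solution if $V(\mathrm{COR1})<V(\mathrm{QCQP})$.

An *SDP cone* is a subset of $D_{n+1}$ of the form $\Pi(\mathcal L\cap\mathcal S_l)$, where $\mathcal L$ is a linear subspace and $\Pi$ is a linear map. The size $l$ and the real coefficients are unrestricted. By homogenization, every semidefinite representable subset of $D_{n+1}$ lies in an SDP cone. We use the standard fact that semidefinite representability is preserved by finite sums, finite intersections, and linear preimages.

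A *certificate at $z$* is a function $h(x-z)\in D_{n+1}$, where $h$ is a quadratic form. Every certificate at a feasible point arises in (2.1): take it as the objective and put $\lambda^*=0$.

**Definition 2.1.** A cone is *complete* if it contains all certificates at all regular points.

**Definition 2.2.** The constraint system is *obstructed* if, for every SDP cone $C_{n+1}$, there is a nonempty open set of data $(Q,c)$ for which:

1. QCQP has a unique global minimizer;
2. this minimizer has a KKT multiplier satisfying Conditions 1 and 2 and strict complementarity, with $H$ invertible;
3. $V(\mathrm{COR1})<V(\mathrm{QCQP})$.

An obstructed system has no complete SDP cone, since $(\nu,\lambda)=(F(x^*),\lambda^*)$ would be feasible for COR1 with such a cone.

## 3. Complete conic relaxations

Let $P_{n+1}$ consist of the polynomials of degree at most two that can be written as

$$
\sigma_0-\sum_i\sigma_iG_i+\sum_{i<j}\mu_{ij}G_iG_j,\qquad \mu_{ij}\ge0,
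$$

where $\sigma_0$ is a sum of squares of quadratic polynomials and $\sigma_1,\dots,\sigma_m$ are sums of squares of affine functions. This truncated preordering is an SDP cone. It has one block of order $\binom{n+2}{2}$, $m$ blocks of order $n+1$, and $\binom m2$ scalars.

For a regular point $z$ and $i\in I(z)$, write

$$
-G_i(z+d)=y_i(d)-r_i(d),\qquad y_i(d)=-\nabla G_i(z)^Td,\quad r_i(d)=\tfrac12d^TQ_id.
$$

If all $y_i(d)$ are positive, then $z+\epsilon d\in\mathcal F$ for small $\epsilon>0$. Since the $y_i$ are independent, taking closures shows that every certificate at $z$ satisfies

$$
h(d)\ge0\quad\text{whenever } y_i(d)\ge0 \text{ for all } i\in I(z). \tag{3.1}
$$

The next proof multiplies supporting inequalities, as is done in [5].

**Theorem 3.1.** *Let $z$ be regular. Suppose that at most one constraint is active at $z$, or that at most four are active and all of them are convex. Then $P_{n+1}$ contains every certificate at $z$.*

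*Proof.* If $|I(z)|\le1$, then (3.1) and $h(d)=h(-d)$ show that $h$ is positive semidefinite.

Otherwise, complete $y=(y_i)_{i\in I(z)}$ to linear coordinates $(s,y)$ and write $h=s^TAs+2s^TBy+y^TEy$. By (3.1), $A\succeq0$ and the columns of $B$ lie in the range of $A$. With $A^+$ denoting the pseudoinverse,

$$
h=(s+A^+By)^TA(s+A^+By)+y^T(E-B^TA^+B)y.
$$

The last matrix is copositive by (3.1). Diananda's theorem [7] states that a copositive matrix of order $k\le4$ belongs to $\mathcal S_k+\mathcal N_k$. Hence $h$ is a positive semidefinite form plus a nonnegative combination of the products $y_iy_j$, $i<j$. Finally,

$$
y_iy_j=r_ir_j-r_jG_i-r_iG_j+G_iG_j,
$$

and $r_i,r_j$ are sums of squares by convexity. ∎

**Theorem 3.2.** *If $m\le1$ or $n\le2$, then a complete SDP cone exists.*

*Proof.* By Theorem 3.1, it remains to consider $n=2$ and regular points $z$ with two active constraints. These are isolated solutions of pairs of quadratic equations, so there are finitely many.

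The lines through such a point $z$ that meet $\mathcal F\setminus\{z\}$ form a semialgebraic subset of the projective line. Its closure is a finite union of points and arcs. Thus $h(x-z)$ is a certificate exactly when $h$ is nonnegative on finitely many cones with at most two generators each. Each requirement says that a matrix depending linearly on $h$ lies in $\mathcal S_2+\mathcal N_2$. The certificates at $z$ therefore form an SDP cone. Add these finitely many cones to $P_3$. ∎

## 4. Missing certificates and relaxation gaps

The first lemma is a form of the factorization in [9] and [13, Proposition 3.2]. The square root construction is credited in [13] to Hanselka.

**Lemma 4.1.** *For every SDP cone $C_{n+1}$, there is a semialgebraic map $u:\mathcal F\to\mathbb R^N$ such that*

$$
\Sigma=\{p\in\mathcal M_{n+1}\mid p=u^TZu \text{ on }\mathcal F\text{ for some } Z\succeq0\}
$$

*is a closed SDP cone containing $C_{n+1}$ and all $-G_i$. If $V(\mathrm{COR1})=V(\mathrm{QCQP})$ is finite, then $F-V(\mathrm{QCQP})\in\Sigma$.*

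*Proof.* Write $C_{n+1}=\Pi(\mathcal L\cap\mathcal S_l)$. After restricting to the range of a member of $\mathcal L\cap\mathcal S_l$ of maximal rank, we may assume that $\mathcal L$ contains a positive definite matrix.

For $x\in\mathcal F$, the functional $Y\mapsto\Pi(Y)(x)$ is nonnegative on $\mathcal L\cap\mathcal S_l$. By conic duality, it equals $\operatorname{trace}(BY)$ on $\mathcal L$ for some $B\succeq0$. Let $B(x)$ be the choice of least Frobenius norm. This is a semialgebraic function of $x$, and

$$
\Pi(Y)(x)=\|Y^{1/2}B(x)^{1/2}\|_F^2\qquad(Y\in\mathcal L\cap\mathcal S_l).
$$

Let the components of $u$ be a basis of the space spanned by the entries of $B(x)^{1/2}$ and the functions $\sqrt{-G_i}$. Then $\Sigma$ is an SDP cone with the stated inclusions. The linear map $Z\mapsto u^TZu$ has no nonzero positive semidefinite matrix in its kernel. It therefore maps $\mathcal S_N$ onto a closed cone, and so $\Sigma$ is closed.

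If $(\nu,\lambda)$ is feasible for COR1, then $F-\nu=(L(\cdot,\lambda)-\nu)-\sum_i\lambda_iG_i\in\Sigma$. The last assertion follows by closedness. ∎

Call a quadratic form $h$ *robust* at a regular point $z$ if there is $\delta>0$ such that

$$
h(x-z')\ge\delta\|x-z'\|^2
$$

for all $x\in\mathcal F$ and all feasible $z'$ sufficiently near $z$ with $I(z')=I(z)$.

**Lemma 4.2.** *Suppose that for every cone $\Sigma$ from Lemma 4.1 there are a regular point $z$ and a form $h$, robust at $z$, with $h(\cdot-z)\notin\Sigma$. Then the system is obstructed.*

*Proof.* Since $\Sigma$ is closed, we may add a small positive multiple of $\|d\|^2$ to $h$ and assume that $h$ is nonsingular. Put $I=I(z)$, and choose $\mu>0$ so small that

$$
F_0=h(\cdot-z)-\mu\sum_{i\in I}G_i\notin\Sigma .
$$

For $F=F_0$, the equations

$$
\nabla F(x)+\sum_{i\in I}\lambda_i\nabla G_i(x)=0,\qquad G_i(x)=0\quad(i\in I)
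$$

have the solution $x=z$, $\lambda_i=\mu$. Robustness makes $h$ positive definite on the tangent space at $z$ of the manifold $\{G_i=0,\ i\in I\}$. Together with regularity, this makes the Jacobian of the equations invertible.

By the implicit function theorem, every objective $F$ near $F_0$ has a nearby regular KKT pair $(x^*,\lambda^*)$, with active set $I$ and positive multipliers on $I$. Its matrix $H$ is near the Hessian of $h$. Hence $H$ is invertible and

$$
F(x)-F(x^*)\ge L(x,\lambda^*)-F(x^*)\ge\tfrac\delta2\|x-x^*\|^2\qquad(x\in\mathcal F).
$$

This proves properties 1 and 2 of Definition 2.2. Moreover, $F-F(x^*)$ is near $F_0$ and so lies outside $\Sigma$. Lemma 4.1 gives property 3. ∎

Near a regular point, the active constraint functions are part of a coordinate system. We can therefore move to an arbitrarily close regular point whose active set is any prescribed subset of the original one.

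**Theorem 4.3.** *If at least five convex constraints are active at some regular point, then the system is obstructed.*

*Proof.* Choose a regular point $z$ at which exactly five constraints are active, all convex. Let $y(d)\in\mathbb R^5$ be as in section 3. Given $\Sigma$, the set

$$
\mathcal K=\{A\in\mathcal M_5\mid y(\cdot-z)^TA\,y(\cdot-z)\in\Sigma\}
$$

is semidefinite representable. By (3.1), it consists of copositive matrices. The copositive cone of order five is not semidefinite representable [2], so some copositive $A$ lies outside $\mathcal K$.

For small $\delta>0$, the form $h(d)=y(d)^TAy(d)+2\delta\|d\|^2$ satisfies $h(\cdot-z)\notin\Sigma$. Let $z'$ be near $z$ with the same active set, and define $y'$ using the gradients at $z'$. Convexity gives $y'(x-z')\ge0$ on $\mathcal F$, and continuity gives

$$|y(d)^TAy(d)-y'(d)^TAy'(d)|\le\delta\|d\|^2.$$

Thus $h$ is robust, and Lemma 4.2 applies. ∎

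## 5. Two active constraints in the nonconvex case

Call $G_i$ a *saddle constraint* if

$$
\widehat G_i=\begin{bmatrix}-2b_i&c_i^T\\c_i&Q_i\end{bmatrix}
$$

has at least two positive and at least two negative eigenvalues. Its *rank* is the rank of $\widehat G_i$.

Suppose that $G_i(z)=0$ and $\nabla G_i(z)\ne0$. Translating $z$ to the origin shows that $\widehat G_i$ is congruent to $Q_i$ bordered by $\nabla G_i(z)$, with a zero corner entry. Hence $\widehat G_i$ has exactly one more eigenvalue of each sign than the restriction of $Q_i$ to $\nabla G_i(z)^\perp$. For a saddle constraint, this restriction is indefinite.

The next two conditions concern a regular point $z$ and two constraints active there, renumbered as $G_1,G_2$. Put $T=\nabla G_1(z)^\perp\cap\nabla G_2(z)^\perp$.

**Condition 3** (saddle edge). $G_1$ is a saddle constraint, and the form $Q_1$ does not vanish identically on $T$.

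**Condition 4** (convex–concave edge). The forms $Q_1$ and $-Q_2$ are positive definite on $T$, and $-Q_2$ has at least three distinct eigenvalues relative to $Q_1$ on $T$.

*Remark 1.* A quadratic form that vanishes on a hyperplane has rank at most two. The second requirement of Condition 3 is therefore automatic if $G_1$ has rank at least five.

We need three lemmas. The first is the classical Puiseux theorem with parameters (cf. [12]), whose proof we include. We use the facts that a semialgebraic function on an open set satisfies a nonzero polynomial equation and is analytic outside a proper algebraic set [1].

**Lemma 5.1.** *Let $v_1,\dots,v_N$ be semialgebraic functions on $W\times(0,\rho)$, where $W$ is an open box. For every $\xi^0\in W$ outside a proper algebraic set, there are integers $k\ge1$ and $M\ge0$ such that each $t^Mv_j(\xi^0+s,t^k)$ agrees with a convergent real power series for small $s$ and small $t>0$.*

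*Proof.* Choose squarefree polynomials $P_j$ with $P_j(\xi,\alpha,v_j(\xi,\alpha))=0$. Let $R(\xi,\alpha)$ be the product of their leading coefficients and discriminants in the last variable, and of a nonzero polynomial vanishing at all discontinuities of the $v_j$. Write $R=\alpha^lR_0$ with $R_0(\cdot,0)\not\equiv0$, and take $\xi^0$ with $R_0(\xi^0,0)\ne0$.

On a small complex polydisc about $(\xi^0,0)$, with $\alpha=0$ removed, the roots of $P_j$ are simple and are $O(|\alpha|^{-l})$. A loop around $\alpha=0$ permutes them. For suitable $k$, the substitution $\alpha=t^k$ therefore makes them single valued. After multiplication by a power of $t$ they are bounded, so they extend holomorphically across $t=0$. By continuity, $v_j$ follows one root on the connected real region $t>0$. Its values there are real, so the Taylor coefficients are real. ∎

The second lemma says that magnification replaces power series by polynomials.

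**Lemma 5.2.** *Let $\mathcal U$ be a finite dimensional space of functions of the form $t^{-M}g(s,t)$, with $g$ a convergent power series, defined for small $s$ and small $t>0$. Fix positive rationals $\omega,\omega'$. Suppose that, along a sequence $\epsilon\downarrow0$, the functions $f_\epsilon$ are sums of squares of elements of $\mathcal U$ and*

$$
f_\epsilon(\epsilon^\omega s,\epsilon^{\omega'}t)\to f(s,t)\qquad\text{for all } s\text{ and all }t>0,
$$

*where $f$ is a polynomial. Then $f$ is a sum of squares of polynomials.*

*Proof.* Give $s$ weight $\omega$ and $t$ weight $\omega'$, and filter $\mathcal U$ by the lowest weight occurring in an element. Choose a basis $v_1,\dots,v_N$ adapted to this filtration. The lowest weight parts $p_j$ of the $v_j$ are then linearly independent polynomials in $s,t,t^{-1}$. If $p_j$ has weight $o_j$, then

$$
v_j^\epsilon(s,t):=\epsilon^{-o_j}v_j(\epsilon^\omega s,\epsilon^{\omega'}t)\to p_j(s,t).
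$$

Write $f_\epsilon(\epsilon^\omega s,\epsilon^{\omega'}t)=(v^\epsilon)^TZ_\epsilon v^\epsilon$ with $Z_\epsilon\succeq0$.

Choose points $\tau_1,\dots,\tau_N$ in $\{t>0\}$ such that the vectors $p(\tau_l)$ span $\mathbb R^N$. The matrices $\sum_lv^\epsilon(\tau_l)v^\epsilon(\tau_l)^T$ converge to a positive definite matrix, and their inner products with $Z_\epsilon$ converge to $\sum_lf(\tau_l)$. Hence $Z_\epsilon$ is bounded. A limit point $Z\succeq0$ gives $f=p^TZp$. No square in the resulting decomposition contains a negative power of $t$, because $f(s,t)$ stays bounded as $t\downarrow0$ for each $s$. ∎

The third lemma shows that, on the two limiting sets we will meet, sums of squares give nothing beyond positive semidefiniteness.

**Lemma 5.3.** *Let $\phi$ be one of the following maps into $\mathbb R^n$:*

*(a) $\phi(s,t)=(s,\,q(s,t^k),\,t^k)$, where $k\ge1$ and $q(s,a)$ is an indefinite quadratic form with $q(s,0)\not\equiv0$;*

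*(b) $\phi(s,t)=(s,\,t,\,q(s),\,t^2)$, where $q$ is an indefinite quadratic form.*

*If $h$ is a quadratic form and $h\circ\phi$ is a sum of squares of polynomials, then $h$ is positive semidefinite.*

*Proof.* In case (b), put $k=2$. Let $\tilde q(s,t)$ be the component of $\phi$ given by $q$.

We first show that $\tilde q$ divides every polynomial vanishing on its real zero set. After a linear change of $s$, the coefficient of $s_1^2$ in $\tilde q$ is a nonzero constant. The form $q$ takes the opposite sign somewhere. In case (a), evenness and continuity provide such a point with $a>0$. Thus $\tilde q$ has two distinct real roots in $s_1$ for an open set of values of the other variables. The remainder upon division by $\tilde q$ is affine in $s_1$ and vanishes at both roots, so it is zero.

Now give each $s_i$ degree $1$ and give $t$ degree $1/k$. Then $\tilde q$ is homogeneous of degree $2$. The other components of $\phi$ are exactly the monomials with degree in $[\rho_0,1]$, where $\rho_0=1$ in case (a) and $\rho_0=1/2$ in case (b).

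Let $g^2$ be one of the squares in $h\circ\phi$, and let $g=\sum_\rho g_\rho$ be its decomposition by degree. Since $|g|\le K\|\phi\|$ for some constant $K$,

$$
\Big|\sum_\rho \tau^\rho g_\rho(s,t)\Big|\le K\|\phi(\tau s,\tau^{1/k}t)\|\qquad(\tau>0).
$$

Letting $\tau\to0$ and $\tau\to\infty$ shows that only degrees in $[\rho_0,2]$ occur. At a zero of $\tilde q$, the right side is $O(\tau)$ as $\tau\to\infty$. Hence each $g_\rho$ with $\rho>1$ vanishes at all such zeros and is divisible by $\tilde q$. It follows that $g_\rho=0$ for $1<\rho<2$ and that $g_2$ is a constant multiple of $\tilde q$. Thus $g$ is a linear combination of the components of $\phi$.

Consequently, there are linear forms $\ell_j$ such that $e=h-\sum_j\ell_j^2$ satisfies $e\circ\phi=0$. Let $y$ be the coordinate occupied by $\tilde q$, and write $e=e_0y^2+ye_1+e_2$, where $e_1,e_2$ do not involve $y$. After substitution, the three terms have degrees equal to $4$, in $(2,3]$, and at most $2$, respectively. They therefore vanish separately. The monomial components of $\phi$ are distinct, and so are their pairwise products. Hence $e=0$. ∎

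We can now prove the main lower bound.

**Theorem 5.4.** *If Condition 3 or Condition 4 holds at some regular point, then the system is obstructed, whatever the remaining constraints are.*

*Proof.* Fix $u$ and $\Sigma$ from Lemma 4.1. Both conditions persist at nearby points of $\{G_1=G_2=0\}$, so we may assume that only $G_1,G_2$ are active.

Choose a linear map $\pi:\mathbb R^n\to\mathbb R^{n-2}$ that is injective on $T$. The map $x\mapsto(\pi x,G_1(x),G_2(x))$ has a local inverse that is analytic and semialgebraic. Let $\psi(\xi,\alpha)$ be the point determined by

$$
\pi x=\xi,\qquad G_1(x)=0,\qquad G_2(x)=-\alpha.
$$

It is feasible for $\xi$ in a small open box and small $\alpha\ge0$.

*Step 1: the magnification.* In each case we choose a new base point $z=\psi(\xi^0,0)$ and two nonnegative combinations $G,G'$ of $G_1,G_2$. We write

$$
-G(z+d)=y(d)-r(d),\qquad -G'(z+d)=a(d)-r'(d), \tag{5.1}
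$$

with $y,a$ linear and $r,r'$ quadratic forms. We use $(\pi d,y,a)$ as coordinates for $d$.

Under Condition 3, obtain $\xi^0$ and $k$ by applying Lemma 5.1 to $u\circ\psi$. Put $G=G_1$, $G'=G_2$, and $s=\pi d$. The form $q(s,a)=r(s,0,a)$ is indefinite and $q(s,0)\not\equiv0$. Let $\phi$ be as in Lemma 5.3(a), and set

$$
d(s,t)=\psi(\xi^0+s,t^k)-z,\qquad \Delta_\epsilon(s,y,a)=(\epsilon s,\epsilon^2y,\epsilon a),
$$

$$
(\omega,\omega')=(1,1/k),\qquad(\beta,\gamma)=(2,1),\qquad q'=0.
$$

Under Condition 4, choose $\xi^0$ at which $u\circ\psi(\cdot,0)$ is analytic. Let $\kappa>0$ be one of the relative eigenvalues at $z$ that is neither the smallest nor the largest. Put $G=G_2+\kappa G_1$ and $G'=G_1$. Simultaneous diagonalization lets us change $\pi$ linearly so that $\pi d=(s,t)$ and

$$
r(s,t,0,0)=q(s),\qquad r'(s,t,0,0)=\|s\|^2+t^2,
$$

with $q$ indefinite. Here $t$ is the coordinate along an eigenvector for $\kappa$. Let $\phi$ be as in Lemma 5.3(b), and set

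$$
d(s,t)=\psi(\xi^0+(s,t),0)-z,\qquad \Delta_\epsilon(s,t,y,a)=(\epsilon^4s,\epsilon^3t,\epsilon^8y,\epsilon^6a),
$$

$$
(\omega,\omega')=(4,3),\qquad(\beta,\gamma)=(8,6),\qquad q'=t^2.
$$

In both cases, $\beta$ and $\gamma$ are the weights of $y$ and $a$. Comparing weights of monomials gives the coefficientwise limits

$$
\epsilon^{-\beta}r\circ\Delta_\epsilon\to q,\qquad \epsilon^{-\gamma}r'\circ\Delta_\epsilon\to q'. \tag{5.2}
$$

In the second case, note that every quadratic monomial containing $y$ or $a$ has weight at least $9$.

We also have

$$
\Delta_\epsilon^{-1}d(\epsilon^\omega s,\epsilon^{\omega'}t)\to\phi(s,t). \tag{5.3}
$$

To see this, put $d=d(\epsilon^\omega s,\epsilon^{\omega'}t)$.

- Under Condition 3, $d=O(\epsilon)$, $y=r(d)$, and $a=\epsilon t^k+r'(d)$. Thus $y=O(\epsilon^2)$ and $a=\epsilon t^k+O(\epsilon^2)$. Substituting back gives $y=\epsilon^2q(s,t^k)+O(\epsilon^3)$.
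- Under Condition 4, $d=O(\epsilon^3)$, $y=r(d)$, and $a=r'(d)$. Thus $y,a=O(\epsilon^6)$. Substituting back gives $y=\epsilon^8q(s)+O(\epsilon^9)$ and $a=\epsilon^6t^2+O(\epsilon^8)$.

*Step 2: the cone loses every form that is not positive semidefinite.* For a quadratic form $h$, put $h_\epsilon=h\circ\Delta_\epsilon^{-1}$. We claim that

$$
h\not\succeq0\quad\Longrightarrow\quad h_\epsilon(\cdot-z)\notin\Sigma\ \text{ for all small }\epsilon>0. \tag{5.4}
$$

Suppose instead that $h_\epsilon(\cdot-z)\in\Sigma$ along a sequence $\epsilon\downarrow0$. Then $f_\epsilon(s,t)=h_\epsilon(d(s,t))$ is a sum of squares from the span of the functions $u_j(z+d(s,t))$. By the choice of $\xi^0$, this span has the form required in Lemma 5.2. That lemma and (5.3) show that $h\circ\phi$ is a sum of squares of polynomials. Lemma 5.3 then gives $h\succeq0$, proving (5.4).

*Step 3: one of the lost forms is robust.* The form $q$ is positive on an open set and does not involve $y$. Hence there is a unit vector $v$ with $q(v)>0$ and $y(v)a(v)<0$. For $\theta>0$, the form

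$$
h(w)=\|w\|^2-(1+\theta)(v^Tw)^2
$$

is not positive semidefinite. Fix $\theta$ so small that $q>0$ and $ya<0$ on the compact set $\{\|w\|=1,\ h(w)\le0\}$. For $d=\Delta_\epsilon w$, (5.2) gives, uniformly on this set,

$$
\epsilon^{-\beta-\gamma}\big(|a(d)|r(d)+|y(d)|r'(d)\big)\to|a(w)|q(w)+|y(w)|q'(w)>0.
$$

Fix a sufficiently small $\epsilon$. Then $h_\epsilon(\cdot-z)\notin\Sigma$. By homogeneity, every $d\ne0$ with $h_\epsilon(d)\le0$ satisfies

$$
y(d)a(d)<0\qquad\text{and}\qquad |a(d)|r(d)+|y(d)|r'(d)>0. \tag{5.5}
$$

By compactness of the unit sphere, there is $\delta>0$ such that (5.5) holds for all $d\ne0$ with $h_\epsilon(d)\le\delta\|d\|^2$. It continues to hold when $y,a$ are formed from the gradients at any $z'$ sufficiently near $z$.

Suppose that $G(z')=G'(z')=0$ and $z'+d\in\mathcal F$. Then (5.1), written at $z'$, gives $r(d)\le y(d)$ and $r'(d)\le a(d)$. If $y(d)a(d)<0$, it follows that

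$$
|a|r+|y|r'\le|a|y+|y|a=0.
$$

So no feasible displacement from $z'$ satisfies (5.5). Therefore $h_\epsilon$ is robust at $z$, and Lemma 4.2 completes the proof. ∎

*Remark 2.* Statement (5.4) applies however small the negative eigenvalue of $h$ is. In the limit of the magnification, no SDP cone retains any part of the improvement of Condition 2 over the positive semidefiniteness condition.

## 6. Classification and examples

**Theorem 6.1.** *Suppose that each constraint is convex or is a saddle constraint of rank at least five. The following are equivalent:*

1. *some SDP cone is complete;*
2. *the cone $P_{n+1}$ is complete;*
3. *at every regular point with more than one active constraint, at most four constraints are active and all of them are convex.*

*If these statements fail, the system is obstructed.*

*Proof.* Statement 3 implies statement 2 by Theorem 3.1, and statement 2 implies statement 1. If statement 3 fails, then at some regular point either five convex constraints are active, or a saddle constraint is active together with another constraint. Theorem 4.3 applies in the first case. Remark 1 and Theorem 5.4 apply in the second. The system is then obstructed, so statement 1 fails. ∎

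The following obstructed system has the smallest possible $n$ and $m$.

**Example 1.** In $\mathbb R^3$, let

$$
G_1(x)=x_1^2-x_2^2-x_3,\qquad G_2(x)=-x_2 .
$$

Every feasible point is regular. The matrix $\widehat G_1$ has two eigenvalues of each sign. At $z=(\xi,0,\xi^2)$, the space $T$ is spanned by $(1,0,2\xi)$, so Condition 3 holds.

The missed objectives can be written down. Put $s=x_1-\xi$, $a=x_2$, and $y=x_3-2\xi x_1+\xi^2$. The constraints become $y\ge s^2-a^2$ and $a\ge0$. For $\epsilon>0$, let

$$
F_{\xi,\epsilon}(x)=(s-3a)^2+(y/\epsilon+2a)^2-a^2 .
$$

If $a>0$ and $F_{\xi,\epsilon}\le0$, then $s\ge2a$ and $y<0$, which is infeasible. If $a=0$, the objective is positive except at $z$. Thus $z$ is the unique minimizer. It satisfies Conditions 1 and 2 with $\lambda^*=0$ and an invertible Hessian.

All these instances are the same problem, up to an affine change of variables and positive scaling. Nevertheless, Lemma 5.1, (5.4), and Lemma 4.1 show the following for every SDP cone: for all but finitely many $\xi$, and all $\epsilon$ below a threshold depending on $\xi$,

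$$
V(\mathrm{COR1})<0=V(\mathrm{QCQP}).
$$

In particular, $D_4$ is not semidefinite representable here. Convexity therefore cannot be dropped from the theorem of Sturm and Zhang [14] on one quadratic and one linear inequality.

**Theorem 6.2.** *A complete SDP cone exists for every system of $m$ quadratic constraints in $n$ variables if and only if $m\le1$ or $n\le2$. It exists for every such system of convex constraints if and only if $\min\{m,n\}\le4$. Outside these ranges, there are obstructed systems of the respective kind.*

*Proof.* At most $\min\{m,n\}$ constraints are active at a regular point, so existence follows from Theorems 3.1 and 3.2. For $m\ge2$ and $n\ge3$, extend Example 1 by free variables and by constraints that are never active. Condition 3 still holds. For $m,n\ge5$, extend $x_1,\dots,x_5\ge0$ in the same way, using linear constraints, and apply Theorem 4.3. ∎

The obstruction also occurs for bounded sets with two constraints.

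**Example 2.** In $\mathbb R^3$, consider

$$
x_1^2-x_2^2\le x_3,\qquad \|x\|^2\le2 .
$$

The point $(1,0,1)$ is regular, and $T$ is the $x_2$-axis. Condition 3 holds, so the system is obstructed. Like Example 2 of [11], it consists of a ball and one nonconvex constraint in three variables.

**Example 3.** In $\mathbb R^5$, consider

$$
\|x\|^2\le2,\qquad x_1^2+2x_2^2+3x_3^2+4x_4^2+5x_5^2\ge3 .
$$

At the regular point $(1,1,0,0,0)$, the space $T$ is spanned by the last three coordinate vectors, and the relative eigenvalues are $3,4,5$. Condition 4 holds, so the system is obstructed. If the second inequality is reversed, then $P_6$ is complete by Theorem 3.1.

## 7. Conclusion

We have determined the numbers of variables and constraints for which a semidefinite representable cone can always realize the extended global optimality condition of [11] at regular points. For convex constraints and saddle constraints of rank at least five, either the cone $P_{n+1}$ already does so, or no semidefinite representable cone of any size does.

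The classification of individual systems outside this class remains incomplete. It leaves open some systems with concave constraints, with indefinite constraints that are not saddles, and with saddles of rank four that violate Condition 3. Our lower bounds also do not apply to cones that depend on the objective or that have no semidefinite representation. On an obstructed system, the scheme of [11] must use one of these two kinds of cone to reach every instance satisfying its conditions.
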